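# The Optimal Rate for Intrinsic Dimension Estimation in Isotropic Probabilistic PCA with Uniform Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouveyron, Celeux and Girard proved that maximum likelihood consistently finds the intrinsic dimension in isotropic Probabilistic PCA, where the variance matrix has two eigenvalues $a>b$, and they tested this criterion on uniformly distributed data. This work determines what any method can achieve on such data. Consider $n$ points uniform on a box of unknown orientation in $\mathbb R^p$, with $p$ and $n/p$ larger than an absolute constant. The smallest value of $a/b-1$ at which the dimension can be recovered exactly is shown to be of order $\sqrt{p\log p}/n$, against $\sqrt{p/n}$ for Gaussian data. The rate is attained by a scree test on estimated side lengths, for which no efficient algorithm is claimed. The lower bound holds for all $n\ge p$ and for independent coordinates with any common density that is bounded, symmetric, unimodal and compactly supported.

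**Index Terms:** Probabilistic PCA, isotropic model, intrinsic dimension, minimax lower bound, non-regular model.

## 1 INTRODUCTION

A criterion for choosing a dimension should be judged by the weakest signal it can resolve. In the isotropic Probabilistic PCA (PPCA) model of [6], the variance matrix has $d^*$ eigenvalues equal to $a$ and $p-d^*$ equal to $b<a$, and the signal is measured by $\theta=a/b-1$. It is proved in [6] that the unpenalized maximum likelihood (ML) criterion recovers $d^*$ when $p$ is fixed and $n\to\infty$. The criterion is then compared with five competitors on uniform data, and all six have difficulty when the signal is weak and $n/p$ is small. We ask how weak a signal can be resolved on such data. Two families of results bear on this question.

**Spectral methods**

For Gaussian data, a spike leaves the bulk of the sample spectrum when $\theta$ exceeds $\sqrt{p/n}$ [4]. Cai, Ma and Wu [7] proved that this is the order of the minimax boundary for finding the rank. The consistency of AIC and BIC in high dimension is characterized in [2]. Below the threshold, tests using all the eigenvalues keep some power [9], [16]. For smooth non-Gaussian noise with known axes, entrywise transformations lower the threshold of spiked models by a constant factor [13], [17].

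**Shape-based methods**

- *Independent component analysis*: A parallelepiped can be learned from uniform samples in polynomial time [10]. Over a class of sources with non-vanishing kurtosis, Auddy and Yuan [1] showed that the minimax error for the axes is $\sqrt{p/n}$.
- *Boundary methods*: In regression with uniform noise and Gaussian design, Yi and Neykov [19] showed that the Chebyshev estimator has error $p/n$, up to logarithms.

These results concern directions and regression coefficients. To our knowledge, the boundary for the dimension of a box was not known.

We show that, when $p$ and $n/p$ exceed an absolute constant, this boundary is
$$\theta\asymp\frac{\sqrt{p\log p}}{n}.$$
It lies below both $\sqrt{p/n}$ and $p/n$, and it tends to zero even when $n/p$ is fixed. For $n\ge p$, we also show that no bounded, symmetric, unimodal density with compact support allows a better rate.

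The lower bound is the main difficulty. If the axes of the box were known, the ranges of the coordinates would give $d^*$ as soon as $\theta\ge C(\log p)/n$. The obstruction must therefore come from the unknown orientation. We construct a data-dependent rotation which hides a change in one side length without pushing any observation out of the box.

Section 2 presents the model and the behavior of ML. Section 3 constructs the estimator (Proposition 2), Section 4 proves the lower bound (Proposition 3), and Section 5 discusses what remains open.

## 2 ISOTROPIC PPCA WITH BOUNDED COORDINATES

This section defines the model, explains why ML cannot reach the announced rate, and lists the standard tools used later.

### 2.1 The model

Let $\mathcal F_L$ be the set of even densities on $[-1,1]$ which are non-increasing on $[0,1]$ and bounded by $L$. The variance $\sigma_f^2$ of $f\in\mathcal F_L$ is at least $1/(12L^2)$. Let $U$ be an $n\times p$ matrix with independent entries of density $f$ and rows $u_\ell^\top$. We observe
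$$y_\ell=\mu+\sigma_f^{-1}Q\Delta^{1/2}u_\ell,\qquad \Delta=\operatorname{diag}(aI_{d^*},bI_{p-d^*}),\qquad \ell=1,\dots,n,\tag{1}$$
where $Q=[q_1,\dots,q_p]$ is orthogonal and $1\le d^*\le p-1$. The variance matrix is $Q\Delta Q^\top$, as in isotropic PPCA.

The *uniform model* is the case $f=1/2$. This is how we read the benchmark of [6, Sections 4.2–4.3]. The criteria compared there are invariant under rotations, so they make no use of the orientation.

### 2.2 Behavior of the maximum likelihood criterion

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of the empirical variance matrix $W$. The estimator $\hat d_{ML}$ of [6] minimizes $\phi_n(d)=d\log\hat a+(p-d)\log\hat b$, where $\hat a$ and $\hat b$ are the means of the $d$ largest and of the $p-d$ smallest eigenvalues.

**Proposition 1:** *Fix $f\in\mathcal F_L$ and let $p\to\infty$, $n/p\to\alpha\in(1,\infty)$ and $\theta\to0$. Whatever $d^*$ is, the distance from $\hat d_{ML}/p$ to a finite set depending only on $\alpha$ tends to zero in probability.*

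*Proof:* The spectral distribution of $W/b$ tends to the Marchenko–Pastur law. Without centering, the extreme eigenvalues tend to the edges of that law [3]. Centering multiplies each eigenvalue by a factor between $1-\|\Pi\mathbf 1\|^2/n$ and $1$, where $\Pi$ projects on the column space of $U$. By the sign symmetry of the rows, $\|\Pi\mathbf 1\|^2$ has mean $p$ and variance at most $2p$. The eigenvalues thus stay in a compact subset of $(0,\infty)$ with probability tending to one.

It follows that $\max_d|\phi_n(d)/p-\log b-\phi(d/p)|\to0$, where
$$\phi(x)=x\log m_+(x)+(1-x)\log m_-(x)$$
and $m_+(x)$, $m_-(x)$ are the means of the upper fraction $x$ and the lower fraction $1-x$ of the limit law. The function $\phi$ is continuous on $[0,1]$ and vanishes at both ends. On $(0,1)$ it is analytic, and negative by Jensen's inequality. It therefore has finitely many minimizers. □

### 2.3 Notation and tools

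The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Positive constants $c,C$ may change from line to line. They are absolute in Section 3 and depend only on $L$ in Section 4. We use three standard facts, see [18, Chapters 4, 5 and 8].

- **(T1)** Let $X$ be $m\times k$ with i.i.d. centered bounded entries of variance one. With probability at least $1-2e^{-x^2}$, all unit vectors $v$ satisfy $|\|Xv\|-\sqrt m|\le C(\sqrt k+x)$, where $C$ depends only on the bound.
- **(T2)** For $m$ i.i.d. points of $\mathbb R^p$, with probability at least $1-e^{-p}$, the empirical and true probabilities of all half-spaces differ by at most $C\sqrt{p/m}$.
- **(T3)** A $1$-Lipschitz function of independent uniform variables on $[-1,1]$ deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$.

## 3 ESTIMATION OF THE INTRINSIC DIMENSION FROM SIDE LENGTHS

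In this section, a scree test in the spirit of Cattell [8] is applied to estimated side lengths. For $z\in\mathbb R^n$, let $\operatorname{top}(z)$ be the mean of the $p$ largest entries of $z$, and let
$$R(z)=\tfrac12\big(\operatorname{top}(z)+\operatorname{top}(-z)\big).$$
The function $R$ is even, homogeneous and $p^{-1/2}$-Lipschitz. It is unchanged when a constant is added to all entries.

Let $Y$ be the $n\times p$ data matrix. The estimator $\hat d$ uses two small absolute constants $\varepsilon$ and $\gamma$.

1. If $\lambda_1>2\lambda_p$, set $T_i=\lambda_i$ and go to step 4.
2. Call a unit vector $v$ *flat* if the empirical law of the entries of $Yv$ is within Kolmogorov distance $\gamma$ of the uniform law on some interval. Choose a maximal family of flat vectors $v_i$ with $|\langle v_i,v_j\rangle|\le1/2$ for $i\neq j$. Return $1$ if it does not have $p$ members.
3. Set $T_i=\min\{R(Yv):\|v\|=1,\ \|v-v_i\|\le2\varepsilon\}$.
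4. Sort the $T_i$ in decreasing order and return the index $j$ maximizing $T_{(j)}/T_{(j+1)}$.

**Proposition 2:** *There are absolute constants $\varepsilon,\gamma,C$ with the following property. In the uniform model, if $p\ge C$, $n\ge Cp$ and $\theta\ge C\sqrt{p\log p}/n$, then $\mathbb P(\hat d\ne d^*)\le1/p$, whatever $\mu$, $Q$, $b$ and $d^*$ are.*

The estimated side lengths may have a relative bias of order $p/n$. The next lemma shows that this bias is common to all the sides, so that it cancels in step 4. Part (a) uses a covering argument of the kind found in [19].

**Lemma 1:** *There are absolute constants $c_1,C_1,C$ and a number $m_{n,p}$ such that the following holds when $p$ and $n/p$ are large enough. Put $\varrho=C_1p/n$, fix $i$, let $x=Ue_i$ and let $w$ range over $e_i^\perp$. With probability at least $1-p^{-3}$:*

*(a) $R(x+Uw)\ge1+c_1\|w\|$ whenever $\|w\|\ge\varrho$;*

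*(b) $H_i=\min_{\|w\|\le\varrho}R(x+Uw)/\sqrt{1+\|w\|^2}$ satisfies $H_i\ge1/2$ and $|H_i-m_{n,p}|\le C\sqrt{p\log p}/n$.*

*Proof:* Sort the rows so that $x_1\ge\dots\ge x_n$. The other columns form a matrix $U'$, with rows $u'_\ell$, which still has i.i.d. entries and is independent of $x$. We treat $\operatorname{top}(x+Uw)$, the other half of $R$ being symmetric.

Put $\bar x_\ell=1-2\ell/(n+1)$ and $\zeta=C\sqrt{(\log p)/p}$, which is at most $1/6$ for large $p$. By Bernstein's inequality for binomial variables, the bound
$$|x_\ell-\bar x_\ell|\le\zeta(\ell+p)/n\tag{2}$$
fails with probability at most $2e^{-c\zeta^2(\ell+p)}$. It therefore holds for all $\ell$ with probability at least $1-p^{-4}$.

Symmetry and the Paley–Zygmund inequality give $\mathbb P(\langle u_\ell,w\rangle\ge c\|w\|)\ge c$. Apply (T2) to the first $C'p$ rows of $U'$, with $C'$ a large integer. For every $w$, at least $p$ of these rows satisfy this inequality. With (2), we get
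$$R(x+Uw)\ge1-Cp/n+c\|w\|\quad\text{for all }w.$$
This gives (a) for a suitable $C_1$, and also $H_i\ge1/2$.

For a set $S$ of $p$ row indices, let $\ell_S\ge p/2$ be their mean. We have
$$\sum_Se^{-\ell_S}\le\frac1{p!}\Big(\sum_{\ell\ge1}e^{-\ell/p}\Big)^p\le\frac{p^p}{p!}\le e^p.$$
Apply (T3) to $p^{-1/2}\|\sum_{\ell\in S}u'_\ell\|$, whose mean is at most $\sqrt p$, with deviation $\sqrt{4p+2\ell_S}$. With probability at least $1-2e^{-p}$, all sets $S$ satisfy $\|p^{-1}\sum_{\ell\in S}u'_\ell\|\le C\sqrt{\ell_S/p}$.

Hence, for $\|w\|\le\varrho$ and $z\in\{x,\bar x\}$, the mean of $z+Uw$ over $S$ differs from $1-2\ell_S/(n+1)$ by at most $(3\zeta\ell_S+C\sqrt{p\ell_S})/n$. Comparison with $S=\{1,\dots,p\}$ shows that a set attaining $\operatorname{top}(z+Uw)$ has $\ell_S\le Cp$. By (2), replacing $x$ by $\bar x$ changes $H_i$ by at most $C\zeta p/n$.

After this replacement, $H_i$ is a $(\varrho/\sqrt p)$-Lipschitz function of $U'$ whose mean $m_{n,p}$ does not depend on $i$. A last application of (T3) proves (b). □

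*Proof of Proposition 2:* By (T1), and (T3) for the sample mean, all ratios $\lambda_j/\Delta_{jj}$ lie in $[0.95,1.05]$ with probability at least $1-Ce^{-p}$. We distinguish two situations.

*Situation $\lambda_1>2\lambda_p$:* Here $\lambda_{d^*}/\lambda_{d^*+1}>1.6$, while all other consecutive ratios are below $1.2$. Thus $\hat d=d^*$.

*Situation $\lambda_1\le2\lambda_p$:* Here $\theta\le3$. The half side lengths $\sigma_i=\sqrt{3\Delta_{ii}}$ have ratios in $[1/2,2]$. Put $D=\operatorname{diag}(\sigma_i)$ and fix $\varepsilon\le1/10$ with $14\varepsilon<c_1$.

By (T2), for $n/p$ large, every $q_i$ is flat. Moreover, if $v$ is flat and $z=DQ^\top v/\|DQ^\top v\|$, the law of $\langle u,z\rangle$, for an independent copy $u$ of a row, is within $2\gamma$ of a uniform law.

For $\gamma$ small enough, independently of $p$, this forces $v$ to be within $\varepsilon$ of some $\pm q_i$. Indeed, take any sequence of such vectors $z$, of any dimensions, with $\gamma\to0$. The variables $\langle u,z\rangle$ are centered, uniformly sub-Gaussian and of variance $1/3$. Every subsequential limit is therefore uniform on $[-1,1]$, and the moments converge. The fourth cumulant is $-\frac2{15}\sum_j z_j^4$, so $\max_j|z_j|\to1$. The same then holds for $Q^\top v$.

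Step 2 thus selects exactly one vector for each axis. Up to labels and signs, $\|v_i-q_i\|\le\varepsilon$. Every $v$ considered in step 3 is proportional to $QD^{-1}(e_i+w)$ with $w\perp e_i$ and $\|w\|\le7\varepsilon$, and every $w$ with $\|w\|\le\varepsilon/2$ occurs. Furthermore,
$$R(Yv)=\sigma_i\,\frac{R(Ue_i+Uw)}{\big(1+\sum_jw_j^2\sigma_i^2/\sigma_j^2\big)^{1/2}}.$$

Assume that the conclusions of Lemma 1 hold for all $i$, and take $n/p$ so large that $\varrho\le\varepsilon/2$. At $w=0$, the value above is at most $\sigma_i$. For $\varrho\le\|w\|\le7\varepsilon$, the denominator is at most $1+2\|w\|^2<1+c_1\|w\|$, so the value exceeds $\sigma_i$. Hence $T_i$ is the minimum over $\|w\|\le\varrho$.

Since $|\sigma_i^2/\sigma_j^2-1|\le\theta$, we obtain $|\log T_i-\log(\sigma_iH_i)|\le\theta\varrho^2$. All the numbers $\log(T_i/\sigma_i)$ thus lie in an interval of length
$$2\theta\varrho^2+C\sqrt{p\log p}/n<\theta/10.$$
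The two values of $\log\sigma_i$ differ by $\frac12\log(1+\theta)\ge\theta/5$, so $\hat d=d^*$. The total failure probability is at most $p^{-2}+Ce^{-p}\le1/p$. □

Take $n/p$ equal to a large constant and $\theta=\sqrt{(\log p)/p}$. Then $\hat d$ is exact with probability tending to one. By Proposition 1, the error of ML on the same data is of order $p$, except for finitely many limiting values of $d^*/p$.

## 4 A LOWER BOUND FOR ALL CRITERIA

This section shows that the rate of Proposition 2 cannot be improved, even when $f$, $\mu$, $a$ and $b$ are known. Let $\bar P_d$ be the law of the sample (1) when $d^*=d$ and $Q$ is drawn from the Haar measure.

**Proposition 3:** *For every $L$ there are $c,C>0$ such that, if $f\in\mathcal F_L$, $n\ge p$ and $\theta\le c\sqrt{p\log p}/n$, then*
$$\mathrm{TV}(\bar P_d,\bar P_{d'})\le C\,|d-d'|\,p^{-c}\qquad\text{for all }1\le d,d'\le p-1.$$

The proof occupies Sections 4.1 to 4.4. We may assume that $p$ is large.

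Several general ideas are borrowed. The norm (3) below is a regularized Dikin norm from interior point methods [14]. Writing a score as a divergence, and deducing approximate normality from its derivative, come from Malliavin calculus [11], [15]. The comparison with a smaller random matrix in Lemma 2 follows Bandeira and van Handel [5]. The final averaging over the modified coordinate is the classical second moment argument [12].

### 4.1 Rotations which spare the boundary

By Khintchine's representation of unimodal laws, the entries of $U$ can be written $U_\nu=r_\nu\xi_\nu$, where $\nu=(\ell,k)$. Here $\xi_\nu$ is uniform on $(-1,1)$, $r_\nu\in(0,1]$, $\mathbb E(1/r_\nu)\le2L$, and all these variables are independent. Given the radii $r_\nu$, the matrix $U$ is uniform on the box $\Omega=\prod_\nu(-r_\nu,r_\nu)$.

Define the *slacks* $s_\nu=(r_\nu^2-U_\nu^2)/r_\nu\in(0,r_\nu]$. They satisfy $\mathbb P(s_\nu\le x)\le2Lx$. The signs of the $U_\nu$ are independent of the radii, absolute values and slacks.

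Put $\tau=\sqrt p/n\le p^{-1/2}$. For a real or complex $p\times p$ matrix $N$, let
$$\|N\|_U^2=\frac{\|N\|_F^2}{\tau^2}+\sum_\nu\frac{|(UN)_\nu|^2}{s_\nu^2},\qquad |N|_U=\|N\|_F+\max_\nu\frac{|(UN)_\nu|}{s_\nu}.\tag{3}$$
Note that $|N|_U\le2\|N\|_U$.

For $\Gamma$ positive diagonal and $E$ symmetric, let $N(U,\Gamma,E)$ be the real matrix minimizing $\|N\|_U$ subject to
$$N\Gamma+\Gamma N^\top=\tau E.\tag{4}$$
It is smooth in $U\in\Omega$ and linear in $E$. By (4), moving $U$ in the direction $UN$ has the same first order effect on $U\Gamma U^\top$ as moving $\Gamma$ in the direction $\tau E$. Let
$$\rho(U)=\sup_{\|E\|_F=1}\|N(U,I,E)\|_U.$$

For a small constant $\eta\le1$, put $\epsilon=\eta p/(2Ln)$ and $\bar s_\nu=\max(s_\nu,\epsilon)$. The *boundary layer* is $\Lambda=\{\nu:s_\nu\le\epsilon\}$. The bound on the slacks gives
$$\pi:=\mathbb P(\nu\in\Lambda)\le\frac{\eta p}n,\qquad \mathbb E\Big(\frac{\epsilon}{\bar s_\nu}\Big)^2\le\int_0^1\frac{2L\epsilon}{\sqrt x}\,dx\le\frac{2p}n.\tag{5}$$

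**Lemma 2:** *There are constants $\eta,K$ and an event $\mathcal G$ of probability at least $1-Ce^{-cp}$ on which the following holds. For every symmetric $E$ and every $z\in\mathbb R^\Lambda$, there is a matrix $N$ with $N+N^\top=\tau E$, with $(UN)_\nu=\epsilon z_\nu$ on $\Lambda$, and with*
$$\frac{\|N\|_F^2}{\tau^2}+\sum_\nu\frac{(UN)_\nu^2}{\bar s_\nu^2}\le K^2\big(\|E\|_F^2+\|z\|^2\big).$$
*In particular, taking $z=0$, we have $\rho(U)\le K$ on $\mathcal G$.*

*Proof:* Each event below fails with probability at most $Ce^{-cp}$, and $\mathcal G$ is their intersection. Let $m$ denote an arbitrary $n\times p$ matrix supported on $\Lambda$.

*Single columns.* By Chernoff's bound, each set $\Lambda_k=\{\ell:(\ell,k)\in\Lambda\}$ has at most $2\eta p$ elements. Condition on column $k$ and its radii. Apply (T1), with $x=\sqrt{\eta p}$, to the matrix whose columns are the vectors $u_\ell/\sigma_f$, $\ell\in\Lambda_k$, deprived of their $k$th coordinate. The omitted coordinates form a vector of norm at most $\sqrt{2\eta p}/\sigma_f$. For $\eta$ small, this yields
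$$\tfrac14\sigma_f^2p\,\|m\|_F^2\le\|U^\top m\|_F^2\le9p\,\|m\|_F^2.\tag{6}$$

*Interaction between columns.* We have $\operatorname{tr}(U^\top mU^\top m)=\langle m,\mathcal Tm\rangle$, where $\mathcal T$ is the symmetric matrix
$$\mathcal T_{(\ell,k),(\ell',k')}=U_{\ell k'}U_{\ell'k}\,1_\Lambda(\ell,k)\,1_\Lambda(\ell',k').$$
Let $q=\lceil\sqrt\eta\,p\rceil$ and expand $\mathbb E\operatorname{tr}\mathcal T^{2q}$ over cyclic sequences $(\ell_i,k_i)_{i\le2q}$. Group the sequences by their pattern of equalities among row indices and among column indices. After averaging over the signs, only the patterns in which each entry of $U$ occurs an even number of times remain.

Consider such a pattern, with $v$ distinct rows, $w$ distinct columns and $h\ge\max(v,w)$ distinct pairs $(\ell_i,k_i)$. Since $|U_\nu|\le1$ and $\pi\le\eta$, its contribution is at most
$$n^vp^w\pi^h=(n\pi)^v\pi^{h-v}p^w\le\eta^hp^{v+w}\le q^{v+w}.$$

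Now let $\Xi$ be a $3q\times3q$ matrix of independent signs. Define $\mathcal T'$ in the same way from $\Xi$, without the indicators. As $v,w\le2q$, the same pattern contributes at least $q^{v+w}$ to $\mathbb E\operatorname{tr}(\mathcal T')^{2q}$. But $\mathcal T'$ is the map $X\mapsto\Xi X^\top\Xi$, so (T1) gives
$$\mathbb E\operatorname{tr}\mathcal T^{2q}\le9q^2\,\mathbb E\|\Xi\|^{4q}\le(C_0q)^{2q}$$
with $C_0$ absolute. By Markov's inequality, $\|\mathcal T\|\le eC_0q$ with probability at least $1-e^{-2q}$. We fix $\eta$ so small that $eC_0q\le\sigma_f^2p/8$ for large $p$. Then
$$\|U^\top m-m^\top U\|_F^2=2\|U^\top m\|_F^2-2\langle m,\mathcal Tm\rangle\ge\tfrac14\sigma_f^2p\,\|m\|_F^2.$$

*Construction of $N$.* On antisymmetric matrices, the map $A\mapsto(UA)|_\Lambda$ has adjoint $m\mapsto\frac12(U^\top m-m^\top U)$. It therefore has a right inverse of norm at most $C/\sqrt p$. Use this inverse to solve
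$$(UA)|_\Lambda=\epsilon z-\tfrac\tau2(UE)|_\Lambda,$$
and set $N=\frac\tau2E+A$. By (6) and duality, $\|(UE)|_\Lambda\|\le3\sqrt p\|E\|_F$. Since $\epsilon\asymp\tau\sqrt p$, we get $\|N\|_F\le C\tau(\|E\|_F+\|z\|)$.

*The weighted sum.* Fix $k$ and a unit vector $x$, and put $\omega_\ell=\epsilon/\bar s_{\ell k}\le1$. Averaging first over the signs, and then using (5),
$$\mathbb E\exp\big(\tfrac14\omega_\ell^2\langle u_\ell,x\rangle^2\big)\le\mathbb E(1-\omega_\ell^2/2)^{-1/2}\le1+\mathbb E\omega_\ell^2\le e^{2p/n}.$$
Independence of the rows and a $1/2$-net of size $5^p$ give $\sum_\ell\omega_\ell^2\langle u_\ell,x\rangle^2\le Cp$ for all unit $x$ and all $k$. Applying this to the columns of $N$,
$$\sum_\nu(UN)_\nu^2/\bar s_\nu^2\le Cp\,\epsilon^{-2}\|N\|_F^2\le C\tau^{-2}\|N\|_F^2.\qquad\square$$

The next lemma shows that the optimal motion changes every slack by a small relative amount. This is needed for the factor $\sqrt{\log p}$.

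**Lemma 3:** *If $E$ is fixed, $\|E\|_F=1$ and $N=N(U,I,E)$, then $\mathbb E(1_{\mathcal G}|N|_U^4)\le C/p$.*

*Proof:* Fix a row $\ell$ and write $\|M\|_U^2=\|M\|_-^2+R_\ell(M)$, where $R_\ell(M)=\sum_k(UM)_{\ell k}^2/s_{\ell k}^2$. Let $N^-$ minimize $\|\cdot\|_-$ under the same constraint as $N$. It is independent of row $\ell$, and it is orthogonal for $\|\cdot\|_-$ to the antisymmetric matrices. Put
$$X=\sum_k(UN^-)_{\ell k}^2/\bar s_{\ell k}^2.$$

On $\mathcal G$, Lemma 2 gives an antisymmetric $A$ such that $UA=-UN^-$ on the part of $\Lambda$ in row $\ell$, and $UA=0$ on the rest of $\Lambda$. It satisfies $\|A\|_-^2\le K^2X$ and $R_\ell(N^-+A)\le2(1+K^2)X$. Therefore
$$\|N^-\|_-^2+R_\ell(N)\le\|N\|_U^2\le\|N^-+A\|_U^2\le\|N^-\|_-^2+CX,$$
so that $R_\ell(N)\le CX$.

On $\mathcal G$ we also have $\|N^-\|_F\le\tau\|N\|_U\le K\tau$, and the event $\{\|N^-\|_F\le K\tau\}$ depends only on the other rows. Given those rows, Minkowski's inequality and averaging over the signs bound the mean of $X^2$ by $3\|N^-\|_F^4\,\mathbb E\bar s_\nu^{-4}$. By (5),
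$$\mathbb E\big(1_{\mathcal G}R_\ell(N)^2\big)\le C(\tau/\epsilon)^4\,p/n\le C/(np).$$
We conclude by summing over $\ell$, since $|N|_U^4\le C\tau^4+C\sum_\ell R_\ell(N)^2$ on $\mathcal G$. □

### 4.2 Integration by parts on the box

Derivatives are taken with the radii fixed. A *field* is a locally Lipschitz map $B:\Omega\to\mathbb R^{p\times p}$. It stands for the vector field $V_B(U)=UB(U)$. We write
$$\partial_Bh=Dh[V_B],\qquad \delta B=-\operatorname{div}V_B,\qquad \kappa(B,\tilde B)=\operatorname{tr}(DV_B\,DV_{\tilde B}),$$
so that $\delta(hB)=h\,\delta B-\partial_Bh$.

Almost every $U$ has rank $p$. Around such a point, the *chart* of $B$ is
$$F_B(Z)=(I+Z)B(U+UZ),\qquad\text{so that}\qquad V_B(U+UZ)=UF_B(Z).$$
Let $\nabla B(U)=F_B'(0)$, a linear operator on $p\times p$ matrices. Put
$$\|B\|_{1,U}=\|B\|_U+\|\nabla B\|_{HS}.$$
Norms of operators on matrices are always taken with respect to $\|\cdot\|_U$.

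The derivative $DV_B[X]=XB+U\,DB[X]$ preserves the subspace $\{UZ\}$. On the quotient, which is isomorphic to $\mathbb R^{(n-p)\times p}$, it acts as right multiplication by $B$. Hence, with $M=I+Z$,
$$\kappa(B,\tilde B)(UM)=\operatorname{tr}\big(F_B'(Z)F_{\tilde B}'(Z)\big)+(n-p)\operatorname{tr}\big(M^{-1}F_B(Z)M^{-1}F_{\tilde B}(Z)\big).\tag{7}$$
Since $n\tau^2\le1$, this gives $|\kappa(B,\tilde B)|\le\|B\|_{1,U}\|\tilde B\|_{1,U}$.

For smooth fields, $DV_{\tilde B}[V_B]$ corresponds to the field $\nabla\tilde B[B]$, whose chart is $F_{\tilde B}'(Z)[F_B(Z)]$. Taking its divergence yields
$$\partial_B\,\delta\tilde B=\delta(\nabla\tilde B[B])+\kappa(B,\tilde B).\tag{8}$$

Finally, if $\|B\|_U$ is bounded, then
$$\mathbb E(\delta B)^2\le\mathbb E\|B\|_{1,U}^2,\qquad\text{and}\qquad\mathbb E\,\delta B=0\ \text{ whenever }\delta B\text{ is integrable.}\tag{9}$$
Indeed, for $B$ compactly supported in $\Omega$, integration by parts gives $\mathbb E\,\delta B=0$ and $\mathbb E(\delta B)^2=\mathbb E\kappa(B,B)$. For the general case, fix once and for all a smooth $\psi$ with $1_{[-1,1]}\le\psi\le1_{[-2,2]}$. The functions $\zeta_j=\psi(j^{-1}\sum_\nu\log s_\nu)$ are compactly supported, tend to $1$, and satisfy $|D\zeta_j[UZ]|\le C\sqrt{np}\,\|Z\|_U/j$. We apply the two identities to $\zeta_jB$ and let $j\to\infty$, using dominated convergence and Fatou's lemma.

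### 4.3 Approximate scores

Define the fields $B_i^\Gamma=N(\cdot,\Gamma,e_ie_i^\top)$ and $B_i=B_i^I$, and put
$$S_i=\delta B_i,\qquad\kappa_i=\kappa(B_i,B_i),\qquad\mathcal O=\{\rho^2\le2K^2\}.$$
The variable $S_i$ plays the role of a score for the $i$th side, and $\kappa_i$ that of its variance.

**Lemma 4:** *Let $U\in\mathcal O$ have rank $p$, let $\Gamma$ be diagonal with $\|\Gamma-I\|\le c$, and let $B$ be a smooth field. Then, at $U$:*

*(a) $\|\sum_ix_iB_i\|_{1,U}\le C\|x\|$ for all $x\in\mathbb R^p$, and $\|B_i^\Gamma-B_i\|_{1,U}\le C\|\Gamma-I\|$;*

*(b) $\|\nabla B_j[B]\|_{1,U}\le C\big(|B|_U+|B_j|_U\|B\|_{1,U}\big)$ and $|\partial_B\kappa_j|\le C|B|_U$;*

*(c) $|\rho(U+UZ)^2-\rho(U)^2|\le C|Z|_U$ whenever $|Z|_U\le c$.*

*Proof:* Let $\mathcal H$ be the space of matrices with the norm $\|\cdot\|_U$. Define two maps from $\mathcal H$ to Frobenius spaces by $\mathcal JN=N/\tau$ and $(\mathcal AN)_\nu=(UN)_\nu/s_\nu$. They satisfy $\mathcal J^*\mathcal J+\mathcal A^*\mathcal A=I$, so both are contractions.

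With $M=I+Z$ and $z=(\mathcal AZ)_\nu$, we have
$$\Big(\frac{s_\nu(U)}{s_\nu(UM)}\Big)^2=h_\nu(z):=\Big(1-\frac{2U_\nu}{r_\nu}z-\frac{s_\nu}{r_\nu}z^2\Big)^{-2}.$$
On $|z|\le1/4$, the function $h_\nu$ is holomorphic, with $h_\nu(0)=1$ and $|h_\nu'|\le C$.

Let $\|E\|_F=1$. The chart $F=M\,N(UM,\Gamma,E)$ and a symmetric multiplier $\Psi$ solve the Lagrange system
$$\mathcal J^*\big(M^{-\top}M^{-1}\mathcal JF+M^{-\top}\Psi\Gamma\big)+\mathcal A^*\big(h(\mathcal AZ)\circ\mathcal AF\big)=0,$$
$$\operatorname{sym}\big(M^{-1}(\mathcal JF)\Gamma\big)=E/2.$$
Here $\circ$ is the entrywise product and $\operatorname{sym}X=(X+X^\top)/2$. Write this system as $\mathcal K(Z,\Gamma)(F,\Psi)=(0,E/2)$, the multiplier carrying the Frobenius norm. With $\mathcal LF=\operatorname{sym}(\mathcal JF)$,
$$\mathcal K(0,I)=\begin{pmatrix}I&\mathcal L^*\\\mathcal L&0\end{pmatrix},\qquad(2\rho)^{-2}I\preceq\mathcal L\mathcal L^*\preceq I.$$
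Hence $\|\mathcal K(0,I)^{-1}\|\le C$.

The same formulas make sense for complex $Z$ and complex diagonal $\Gamma$. On the domain $|Z|_U\le c$, $\|\Gamma-I\|\le c$, they give
$$\|\mathcal K(Z,\Gamma)-\mathcal K(0,I)\|\le C(|Z|_U+\|\Gamma-I\|).$$
For $c$ small, a Neumann series shows that $(F,\Psi)$ is holomorphic on this domain, with $\|\mathcal K^{-1}\|+\|F\|_U+\|\Psi\|_F\le C$.

The derivative of $(F,\Psi)$ with respect to $Z$ is $-\mathcal K^{-1}$ composed with the map $X\mapsto(D_Z\mathcal K[X])(F,\Psi)$. This map is a sum of terms of two kinds.

- One term is $\mathcal A^*\operatorname{diag}(h'(\mathcal AZ)\circ\mathcal AF)\mathcal A$. Its Hilbert–Schmidt norm is at most $C\|F\|_U$, and its operator norm is at most $C|F|_U$.
- Four terms come from differentiating $M^{-1}$ or $M^{-\top}$. Each is a contraction composed with $X\mapsto P_1XP_2$ or $X\mapsto P_1X^\top P_2$, where $\|P_1\|\le C$ and $\|P_2\|_F\le C$. Since $X=\tau\mathcal JX$, its operator norm is at most $C\tau$. Its Hilbert–Schmidt norm is at most $\tau\|P_1\|_F\|P_2\|_F\le C\tau\sqrt p\le C$.

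At $(0,I)$, the constraint (4) gives $\tau\le2|F|_U$. We have therefore proved
$$\|F\|_U+\|F'\|_{HS}\le C\ \text{ on the whole domain},\qquad\|F'\|\le C|F|_U\ \text{ at }(0,I).\tag{10}$$

The first claim of (a) is (10) with $E$ diagonal. The second follows from the Schwarz lemma on the complex line through $I$ and $\Gamma$.

For (b), take $E=e_je_j^\top$ and $\Gamma=I$, and apply Cauchy's estimate on the disc $\{zB(U):|z|\le c/|B|_U\}$. Applied to $F$ and $F'$, it gives
$$\|F'(0)[B]\|_U+\|F''(0)[B,\cdot]\|_{HS}\le C|B|_U.$$
Since $\nabla(\nabla B_j[B])=F''(0)[B,\cdot]+F'(0)\nabla B$, the first claim of (b) follows from (10). By (7) and (10), $\kappa_j(UM)$ extends to a holomorphic function of $Z$ bounded by $C$. Cauchy's estimate gives the second claim.

Finally, $\|N(UM,I,E)\|_{UM}^2$ is a sum of squares which also extends to a holomorphic function of $Z$ bounded by $C$, uniformly in $E$. The Schwarz lemma and a supremum over $E$ give (c). □

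Let $\chi=\psi(\rho^2/K^2)$. This function is locally Lipschitz, because $\rho^2$ is the largest eigenvalue of a smooth family of quadratic forms. It equals $1$ on $\mathcal G$ and vanishes outside $\mathcal O$. By Lemma 4(c), almost everywhere,
$$|D\chi[UZ]|\le C|Z|_U\,1_{\mathcal O\setminus\mathcal G}.$$
Let $B$ be a smooth field with $\|B\|_{1,U}\le C$ on $\mathcal O$. Applying (9) to $\chi B$, and using $\chi\,\delta B=\delta(\chi B)+\partial_B\chi$, we get
$$\|\chi\,\delta B\|_{L^2}\le\big\|1_{\mathcal G}\|B\|_{1,U}\big\|_{L^2}+Ce^{-cp}.\tag{11}$$
In particular, $\|\chi S_i\|_{L^2}\le C$. We also have $|\kappa_i|\le C$ on $\mathcal O$.

**Lemma 5:** *Let $\Gamma$ be diagonal with $\|\Gamma-I\|\le p^{-1/4}$, and let $B=B_i^\Gamma$. For every $j$, the variables*
$$\partial_B\chi,\qquad\chi\,(\delta B-S_i),\qquad\chi\,\partial_B\kappa_j,\qquad\chi\,(\partial_BS_j-1_{i=j}\,\kappa_i)$$
*have $L^2$ norm at most $Cp^{-1/4}$.*

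*Proof:* The first variable is bounded and vanishes on $\mathcal G$. The bound on the second follows from (11) and Lemma 4(a).

By Lemmas 3 and 4(a), both $1_{\mathcal O}|B|_U$ and $1_{\mathcal O}|B_j|_U$ have $L^2$ norm at most $Cp^{-1/4}$. Lemma 4(b) then handles the third variable.

For the fourth, (8) gives
$$\partial_BS_j=\delta(\nabla B_j[B])+\kappa(B-B_i,B_j)+\kappa(B_i,B_j).$$
After multiplication by $\chi$, the first term is controlled by (11) and Lemma 4(b), and the second by Lemma 4(a). If $i=j$, the last term is $\kappa_i$.

Suppose $i\ne j$. On $\mathcal O$, Lemma 4(a) shows that the $p\times p$ matrix $(\kappa(B_k,B_l))$ has operator norm at most $C$. The sum of the squares of its entries is thus at most $Cp$. The columns of $U$, with their radii, are exchangeable, and $\chi$ is invariant under their permutations. Hence $\mathbb E\big(\chi^2\kappa(B_i,B_j)^2\big)\le C/(p-1)$. □

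### 4.4 Proof of Proposition 3

*Reduction.* By the triangle inequality, it suffices to take $d'=d+1$. After a translation and a scaling, the data matrix is $U\Gamma^{1/2}Q^\top$, with $\Gamma=\Delta/b$. When $Q$ is Haar distributed, the law of this matrix given $U$ depends only on $U\Gamma U^\top$. It is therefore enough to compare the two values of $\mathbb E\varphi(U\Gamma U^\top)$, uniformly over smooth compactly supported $\varphi$ with $|\varphi|\le1$. These values do not depend on the order of the diagonal entries of $\Gamma$.

- If $d\le p/2$, let $\Gamma_0$ correspond to dimension $d$, let $\mathcal I$ index its diagonal entries equal to $1$, and put $t_1=\theta/\tau$.
- Otherwise, let $\Gamma_0$ correspond to dimension $d+1$, let $\mathcal I$ index its entries equal to $1+\theta$, and put $t_1=-\theta/\tau$.

In both cases $|\mathcal I|\ge p/2$. Put $\Gamma_{i,t}=\Gamma_0+t\tau e_ie_i^\top$. For every $i\in\mathcal I$, the matrix $\Gamma_{i,t_1}$ corresponds to the other dimension.

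Let $T=c_0\sqrt{\log p}$, where $c_0\le1$ is fixed below, and assume $\theta\le\tau T$. For large $p$ we have $T\ge1$, and $\|\Gamma_{i,t}-I\|\le\theta\le p^{-1/4}$ for $t$ between $0$ and $t_1$.

*Approximate likelihood ratios.* For a smooth profile $\omega$, the function
$$G_t(s,k)=\omega\Big(\frac{s-tk}T\Big)\exp\Big(ts-\frac{t^2k}2\Big)\qquad\text{solves}\qquad\partial_tG=sG-k\,\partial_sG.$$
We use the profile $\omega=\psi$ for $|t|\le T$. We also use the profiles $\psi_\pm=(1-\psi)1_{\mathbb R_\pm}$, for $-T\le\pm t\le0$.

The exponent equals $t(s-tk)+t^2k/2$. In all three cases, for $|k|\le C$, the functions $G$, $\partial_sG$ and $\partial_kG$ are therefore bounded by $\Theta=Ce^{CT^2}$. For the profiles $\psi_\pm$, we have in addition
$$G_t\le\exp(-|t|T+Ct^2).\tag{12}$$
These constants do not depend on $c_0$. We fix $c_0$ so that $\Theta\le Cp^{1/20}$, which gives $T\Theta^2p^{-1/4}\le Cp^{-1/8}$.

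Put $g_{i,t}=\chi\,G_t(S_i,\kappa_i)\ge0$. For $B=B_i^\Gamma$ as in Lemma 5,
$$\delta(g_{i,t}B)-\partial_tg_{i,t}=G\,\chi(\delta B-S_i)-G\,\partial_B\chi-(\partial_sG)\,\chi(\partial_BS_i-\kappa_i)-(\partial_kG)\,\chi\,\partial_B\kappa_i.$$
By Lemma 5, the right side has $L^2$ norm at most $C\Theta p^{-1/4}$. Let $h$ be bounded and locally Lipschitz, with $g_{i,t}\partial_Bh$ integrable. Applying (9) to the field $hg_{i,t}B$ gives
$$\big|\mathbb E(h\,\partial_tg_{i,t})-\mathbb E(g_{i,t}\,\partial_Bh)\big|\le C\Theta p^{-1/4}\sup|h|.\tag{13}$$
Differentiation in $t$ under the expectation is justified by $|\partial_tg_{i,t}|\le C\Theta\chi(1+|S_i|)$. We apply (13) three times.

*Total mass.* Take $h=1$. Then $|\mathbb Eg_{i,t}-\mathbb Eg_{i,0}|\le Cp^{-1/8}$. For the profiles $\psi_\pm$, choose $t=\mp c'T$ with $c'$ small. By (12),
$$\mathbb E\big(\chi\,\psi_\pm(S_i/T)\big)\le e^{-c'T^2/2}+Cp^{-1/8}\le Cp^{-c}.$$
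From now on the profile is $\psi$, and we write $g_i=g_{i,t_1}$. Since $\psi+\psi_++\psi_-=1$ and $\chi=1$ on $\mathcal G$,
$$0\le g_{i,0}\le1,\qquad\mathbb E(1-g_{i,0})\le Cp^{-c},\qquad|\mathbb Eg_i-1|\le Cp^{-c}.\tag{14}$$

*Change of dimension.* Take $\Gamma=\Gamma_{i,t_1-t}$ and $h=h_t=\varphi(U\Gamma_{i,t_1-t}U^\top)$. By (4), $\partial_Bh_t=-\partial_th_t$. So (13) bounds the derivative of $t\mapsto\mathbb E(h_tg_{i,t})$ by $C\Theta p^{-1/4}$. Integrating from $0$ to $t_1$ and using (14),
$$\big|\mathbb E\varphi(U\Gamma_{i,t_1}U^\top)-\mathbb E\big(\varphi(U\Gamma_0U^\top)\,g_i\big)\big|\le Cp^{-c}.\tag{15}$$

*Decorrelation.* Take $\Gamma=I$ and $h=g_j$ with $j\ne i$. Lemma 5 gives $\|\partial_Bg_j\|_{L^2}\le C\Theta p^{-1/4}$. Hence the derivative of $t\mapsto\mathbb E(g_{i,t}g_j)$ is at most $C\Theta^2p^{-1/4}$ in absolute value, and
$$\mathbb E(g_ig_j)\le\mathbb E(g_{i,0}g_j)+Cp^{-1/8}\le1+Cp^{-c}.$$

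*Conclusion.* Let $\bar g$ be the average of the $g_i$ over $i\in\mathcal I$. The last bound and (14) give
$$\mathbb E(\bar g-1)^2\le2\Theta^2/p+Cp^{-c}.$$
The first expectation in (15) does not depend on $i\in\mathcal I$. Averaging (15) over $i$, we obtain, with a smaller $c$,
$$\big|\mathbb E\varphi(U\Gamma_{i,t_1}U^\top)-\mathbb E\varphi(U\Gamma_0U^\top)\big|\le Cp^{-c}+\mathbb E|\bar g-1|\le Cp^{-c}.\qquad\square$$

Under the assumptions of Proposition 3, every estimator fails with probability at least $1/2-o(1)$ for one of any two consecutive dimensions and some orientation. Taking $|d-d'|$ of order $p^{c/2}$ shows that its worst-case error is even of order at least $p^{c/2}$, with the same probability. For a rotation-invariant criterion, these conclusions hold for every orientation, including a box aligned with the coordinate axes.

## 5 DISCUSSION

Propositions 2 and 3 determine, up to constants, the limit of dimension selection on the uniform benchmark of [6] when $p$ and $n/p$ are large enough. They can also be read in terms of sample size, since discarding observations cannot help. For weak signals, $\theta\le c\sqrt{(\log p)/p}$, the number of observations needed for exact recovery is of order
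$$\frac{\sqrt{p\log p}}{\theta}.$$
Up to the logarithm, this is the square root of the sample size $p/\theta^2$ given by the Gaussian boundary.

The uniform model was chosen in [6] so as to give no advantage to the likelihood-based criteria. For $p$ and $n/p$ large, it turns out to be as favorable as any model of the class $\mathcal F_L$, up to a constant depending on $L$. Proposition 1 shows that the ML criterion does not exploit this advantage.

Several questions remain open. The constants are not explicit and no simulation is reported, so nothing is claimed for the value $p=50$ used in [6]. Steps 2 and 3 of the estimator are non-convex searches, and the low-degree bounds of [1] suggest that locating the axes may be computationally hard when $n\ll p^2$. The upper bound is proved only for the uniform density, and the optimal rate for other members of $\mathcal F_L$ may be slower. Finally, the boundary is not determined when $n/p$ is below the constant of Proposition 2.

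## REFERENCES

[1] A. Auddy and M. Yuan. Large-dimensional independent component analysis: statistical optimality and computational tractability. *Annals of Statistics*, 2025. arXiv:2303.18156.

[2] Z. Bai, K. P. Choi, and Y. Fujikoshi. Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis. *Annals of Statistics*, 46(3), 2018.

[3] Z. Bai and J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, second edition, 2010.

[4] J. Baik, G. Ben Arous, and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 33(5), 2005.

[5] A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44(4), 2016.

[6] C. Bouveyron, G. Celeux, and S. Girard. Intrinsic dimension estimation by maximum likelihood in probabilistic PCA. Preprint. Journal version in *Pattern Recognition Letters*, 32(14), 2011.

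[7] T. Cai, Z. Ma, and Y. Wu. Optimal estimation and rank detection for sparse spiked covariance matrices. *Probability Theory and Related Fields*, 161, 2015. arXiv:1305.3235.

[8] R. Cattell. The scree test for the number of factors. *Multivariate Behavioral Research*, 1(2), 1966.

[9] E. Dobriban. Sharp detection in PCA under correlations: all eigenvalues matter. *Annals of Statistics*, 45(4), 2017. arXiv:1602.06896.

[10] A. Frieze, M. Jerrum, and R. Kannan. Learning linear transformations. In *37th Symposium on Foundations of Computer Science*, 1996.

[11] E. Gobet. Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli*, 7(6), 2001.

[12] Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[13] J. H. Jung, H. W. Chung, and J. O. Lee. Detection problems in the spiked matrix models. arXiv:2301.05331, 2023.

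[14] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[15] I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.

[16] A. Onatski, M. Moreira, and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. *Annals of Statistics*, 41(3), 2013.

[17] A. Perry, A. Wein, A. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Annals of Statistics*, 46(5), 2018.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] Y. Yi and M. Neykov. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. *Bernoulli*, 2024. arXiv:2108.07630.
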